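# Self-Tuning Wasserstein Distributionally Robust Estimation in High Dimensions: Bayes Optimality with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein distributionally robust estimator depends on a loss and a radius, and the best choices depend on the unknown data distribution. We show that both can be selected from the training objective itself. The rule is to minimize the worst-case log-loss, plus an explicit penalty on the radii, jointly over the parameter, the loss and the radii. We analyze it for Gaussian features in proportional dimension, when the response depends on an unknown, fixed number of directions through an unknown link. For all but countably many aspect ratios, every global minimizer asymptotically predicts and estimates as well as the Bayes rule that knows the link. The selected radii converge to the estimation errors of the fitted directions, and the worst-case loss converges to the test loss. No convexity or log-concavity is assumed. The main tool is an exponential Gaussian comparison inequality for several projections, which shows that the penalized robust value is a code length for the responses.

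## 1 Introduction

We observe $n$ independent samples $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ from the multi-index model
$$X\sim\mathcal N(0,I_d),\qquad Y\mid X\sim P(\,\cdot\mid\Theta_0^\top X),$$
where $\Theta_0\in\mathbb R^{d\times k_0}$ has orthonormal columns. The matrix $\Theta_0$, the number $k_0$ and the link $P$ are all unknown. Examples include noisy linear regression, logistic regression, phase retrieval, and neural networks whose first layer has bounded width. The goals are to predict $Y$ and to estimate the projection $\Pi_0=\Theta_0\Theta_0^\top$.

A predictor consists of orthonormal directions $\Theta=(\theta_1,\dots,\theta_k)$ and a link $p$. Given radii $\varepsilon\in(0,1]^k$, let $\mathbb B_\varepsilon$ contain the laws of all pairs $(X+\Delta,Y)$ such that $(X,Y)$ follows the empirical distribution and $\mathbb E(\theta_a^\top\Delta)^2\le d\varepsilon_a/n$ for each $a$. Distributionally robust estimation (DRE) minimizes
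$$R(\Theta,p,\varepsilon)=\sup_{\mathbb Q\in\mathbb B_\varepsilon}\mathbb E_{\mathbb Q}\big[-\log p(Y\mid\Theta^\top X)\big].\tag{1}$$

For $k=1$, this is the worst case over the type-2 Wasserstein ball studied by Aolaritei, Shafiee and Dörfler [3], and $\varepsilon$ is their constant $\varepsilon_0$. They compute the asymptotic error in the linear model for a fixed convex loss, and tune the radius with the resulting formula. This requires knowledge of the signal strength and the noise. They leave open what the smallest achievable error is, how to choose the loss and the radius to reach it, and what happens for binary responses.

Minimizing (1) over the radii would send them to zero. We identify the price that a small radius should pay, and minimize
$$\mathsf C(\Theta,p,\varepsilon)=R(\Theta,p,\varepsilon)+\frac d{2n}\sum_{a=1}^k(\varepsilon_a-1-\log\varepsilon_a)+m^{-1/4}\sum_{a=1}^k(1-\varepsilon_a)^2\tag{2}$$
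over $k$, $\Theta$, $p$ and $\varepsilon$. Here $m$ is a large constant that caps the class of links, and the last term breaks ties. The penalty does not depend on the link or the signal strength.

Three lines of earlier work are closest.

- **Optimal errors and losses.** The Bayes error for a known link was determined for $k_0=1$ in [5], and studied for several indices in [4]. Optimal convex losses are derived from a known noise law in [7, 1, 23], under log-concavity conditions. Nonconvex single-index estimators are analyzed in [24] under a stability condition.
- **TAP free energies.** For a known link, the dual of (2) is essentially the Thouless–Anderson–Palmer (TAP) free energy; see [14], and [15] for the multi-index form. For linear models with Gaussian noise, [21, 16] relate its global optimum to the marginal likelihood, and [9] finds a local optimizer near the posterior mean. Finite-dimensional model parameters are learned within message passing in [13]. Our result concerns global minimizers over nonparametric links and several indices.
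- **Gaussian comparison.** For one projection, Gordon's theorem [12] bounds overfitting by a Moreau envelope [25], or by a Wasserstein distance [18]. For several projections, [18] obtains the Wasserstein radius up to a constant factor. Our argument needs exact constants for exponential moments.

**Assumption 1.1 (High-dimensional asymptotics).**

(i) The link $P$ and the number $k_0$ are fixed, and $d/n\to\rho\in(0,\infty)$.

(ii) $\Theta_0$ is uniformly distributed and independent of the features.

Part (ii) defines the benchmark. If the features are randomly rotated before fitting, an estimator's error has the same law for every fixed $\Theta_0$. Bayes optimality therefore also gives minimax optimality over $\Theta_0$.

**Contributions.**

1. **Optimal loss and radius from the training data.** Minimizers of (2) attain the Bayes prediction risk and recover the posterior mean of $\Pi_0$ (Theorem 4.1). After a preprocessing step, the estimation result covers every link with finite mutual information (Corollary 4.2).
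2. **Error estimates without validation.** Each selected radius estimates the squared sine of the angle between its direction and the true subspace. The robust value estimates the test loss.
3. **A comparison inequality for several projections.** Theorem 2.1 holds for arbitrary bounded Lipschitz functions and produces the penalty in (2).

The results are statistical. Problem (2) is nonconvex, and we do not claim an efficient algorithm for it.

**Paper organization.** Section 2 states the comparison inequality, Section 3 applies it to DRE, and Section 4 contains the main results. Section 5 lists open questions. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A\bullet B=\operatorname{tr}(A^\top B)$, and $\mathbf X$ for the matrix with rows $x_i^\top$. The Moreau envelope is $e_f(v,t)=\inf_u\{f(v+u)+\|u\|^2/(2t)\}$, with $e_f(v,0)=f(v)$. For $0\preceq A\preceq I$, let
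$$\operatorname{pen}(A)=-\tfrac12\big(\operatorname{tr}A+\log\det(I-A)\big)=\mathrm{KL}\big(\mathcal N(0,I-A)\,\|\,\mathcal N(0,I)\big).$$
This function is increasing, and $\operatorname{pen}(A)-\|A\|^2/4$ is convex. Mutual information is denoted by $\mathrm I$. Constants $C,c>0$ do not depend on $n$ or $d$, and "w.p.a. 1" means with probability approaching one.

## 2 A Gaussian Comparison Inequality

The following theorem bounds the gain from choosing $k$ projections after seeing the data.

**Theorem 2.1 (Exponential comparison).** Fix $B\ge1$. Let $n\ge2$, $n/B\le d\le Bn$ and $k\le\min(B,d)$. Let $G\succeq0$ be a $k\times k$ matrix with $\|G\|\le B$, and let $f_1,\dots,f_n:\mathbb R^k\to[-B,B]$ be $B$-Lipschitz. For independent $x_i\sim\mathcal N(0,I_d)$ and $\omega\sim\mathcal N(0,G)$,
$$\mathbb E\exp\Big(\max_{W^\top W=G}\sum_{i=1}^ne_{f_i}(W^\top x_i,1)\Big)\le e^{Cn^{4/5}\log n}\,\det(I+G)^{d/2}\prod_{i=1}^n\mathbb Ee^{f_i(\omega)},$$
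where $W$ ranges over $\mathbb R^{d\times k}$ and $C$ depends only on $B$.

For $k=1$, such a bound can be derived from the exponential form of Gordon's inequality used by Stojnic [22]. For $k\ge2$, the covariance comparison fails because $W^\top\widetilde W$ need not be symmetric. We instead interpolate while optimizing over an auxiliary Gaussian field, in the spirit of Mourrat's Hamilton–Jacobi method [19]. Optimality of the field forces the overlaps to be nearly symmetric. Panchenko [20] obtained a related symmetry in spin glasses from the Ghirlanda–Guerra identities.

## 3 Wasserstein Distributionally Robust Estimation

Until Section 4.2, responses take values in a finite set $\mathcal Y$. For $m\ge\max(1,\log|\mathcal Y|)$, let $\mathcal M_m$ be the set of triples $(\Theta,p,\varepsilon)$ such that $k\le m$ and the loss $L(y,v)=-\log p(y\mid v)$ is bounded by $m$ and $m$-Lipschitz in $v$. Put $\mathsf C^\star=\inf_{\mathcal M_m}\mathsf C$. The uniform link with $\varepsilon_a=1$ shows that $\mathsf C^\star\le\log|\mathcal Y|$.

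A *self-tuning estimator* is any measurable choice $(\hat\Theta,\hat p,\hat\varepsilon)\in\mathcal M_m$ whose criterion value $\hat{\mathsf C}$ is at most $\mathsf C^\star+1/n$. We set
$$\hat R=R(\hat\Theta,\hat p,\hat\varepsilon),\qquad\hat\Pi=\sum_a(1-\hat\varepsilon_a)\hat\theta_a\hat\theta_a^\top.$$

### 3.1 Dual reformulation

**Fact 3.1 (Strong duality; cf. [8]).** On $\mathcal M_m$,
$$R(\Theta,p,\varepsilon)=\min_{\lambda\in\mathbb R_+^k}\ \frac1n\sum_i\sup_{u\in\mathbb R^k}\Big\{L(y_i,\Theta^\top x_i+u)-\frac12\sum_a\lambda_au_a^2\Big\}+\frac d{2n}\sum_a\lambda_a\varepsilon_a.$$

The multipliers can be absorbed into the directions. Let $\mathcal K_B$ be the set of pairs $(W,L)$ in which $W$ has at most $B$ columns, $\|W\|\le B$, and $L$ is a $B$-Lipschitz loss with values in $[0,B]$ and $\sum_ye^{-L(y,v)}=1$. Define
$$L^+(y,v)=\sup_u\Big\{L(y,v+u)-\frac{\|u\|^2}2\Big\},$$
$$F(W,L)=\frac1n\sum_iL^+(y_i,W^\top x_i)+\frac d{2n}\log\det(I+W^\top W).$$

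**Lemma 3.2 (Reduction).** Let $\hat\lambda$ be dual optimal for a self-tuning estimator. Put $D=\operatorname{diag}(\hat\lambda_a+m^{-2})^{1/2}$ and
$$\hat W=\hat\Theta D,\qquad\hat L(y,v)=-\log\hat p(y\mid D^{-1}v),\qquad\tilde\Pi=\hat W(I+\hat W^\top\hat W)^{-1}\hat W^\top.$$
Then $(\hat W,\hat L)\in\mathcal K_B$ for some $B$ independent of $n$. Moreover, with $C$ independent of $m$, we have $\sum_a\hat\lambda_a\le C$ and
$$F(\hat W,\hat L)+\frac d{8n}\|\hat\Pi-\tilde\Pi\|^2+m^{-1/4}\|\hat\Pi\|^2\le\hat{\mathsf C}+\frac Cm.\tag{3}$$

### 3.2 The robust value as a code length

**Proposition 3.3 (Two uniform bounds).** Fix $B$ and let $d/n\to\rho$.

(i) Let $(\mathbf X,\mathbf y)$ have any density $z$ with respect to the product of standard Gaussian measure and counting measure. If $\|\mathbf X\|_{\rm op}\le C\sqrt n$ w.p.a. 1, then
$$n\,\mathbb E\inf_{\mathcal K_B}F\ge-\mathbb E\log z(\mathbf X,\mathbf y)-o(n).$$

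(ii) Under Assumption 1.1, for each $\eta>0$, w.p.a. 1 every $(W,L)\in\mathcal K_B$ satisfies
$$\mathbb E_{(X,Y)}L(Y,W^\top X)\le\frac1n\sum_iL^+(y_i,W^\top x_i)+\frac d{2n}\|(I-\Pi_0)W\|^2+\eta.$$

Part (i) plays the role of Kraft's inequality in minimum description length estimation [6]. No choice of directions, link and radii brings the expected criterion asymptotically below the conditional entropy per response.

## 4 High-Dimensional Error Analysis

### 4.1 Finitely many responses

Call $P$ *regular* if each $P(y\mid\cdot)$ is continuously differentiable and
$$\|\nabla P(y\mid s)\|\le C(1+\|s\|)P(y\mid s).$$
This includes the logistic and probit links, the softmax of any smooth Lipschitz network, and the Gaussian smoothing of any link.

Let $\hat{\mathcal R}=\mathbb E_{(X,Y)}[-\log\hat p(Y\mid\hat\Theta^\top X)]$ be the test loss. Let $\mathcal R_n^\star$ be the smallest expected log-loss among all prediction rules that use $\mathcal D$, $P$ and $k_0$.

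**Theorem 4.1 (Performance of the self-tuning estimator).** Let Assumption 1.1 hold with a regular link $P$. For every $\rho$ outside a countable set depending on $P$, and for any self-tuning estimators, the following quantities tend to zero in the iterated limit $\lim_{m\to\infty}\limsup_{n\to\infty}$:

(i) the excess prediction risk $\mathbb E\hat{\mathcal R}-\mathcal R_n^\star$;

(ii) the distance to the Bayes estimator, $\mathbb E\big\|\hat\Pi-\mathbb E[\Pi_0\mid\mathcal D]\big\|^2$;

(iii) the error of the radii, $\mathbb E\sum_a\big(\hat\varepsilon_a-\|(I-\Pi_0)\hat\theta_a\|^2\big)^2$;

(iv) the error of the robust value, $\mathbb E|\hat R-\hat{\mathcal R}|$.

Thus the smallest error achievable by DRE is the smallest error achievable by any method, and (2) selects a loss and radii that reach it. For a given accuracy, every sufficiently large $m$ works. The exceptional ratios are the points where the limiting conditional entropy is not differentiable. In particular, the theorem applies in regimes where message passing is suboptimal [5, 4].

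The proof has two parts. First, the posterior mean with a smoothed version of the true link attains the lower bound in Proposition 3.3(i). Second, we contract the features along the true subspace, which raises the entropy of the data at a known rate. A fitted model can be adapted to the contracted data at a cost proportional to its overlap with that subspace. A minimizer with too little overlap would then violate Proposition 3.3(i).

### 4.2 General responses

Now let $Y$ be real-valued and $P$ arbitrary. Fix nested finite partitions of $\mathbb R$ that generate the Borel sets. Obtain $\mathcal D_j$ from $\mathcal D$ by replacing $y_i$ with its cell in the $j$th partition, and $x_i$ with $\sqrt{1-1/j}\,x_i+g_i/\sqrt j$. Here the $g_i$ are fresh standard Gaussian vectors.

**Corollary 4.2 (Arbitrary links).** Let Assumption 1.1 hold, and suppose that $\mathrm I(Y;\Theta_0^\top X)<\infty$. Let $\hat\Pi_j$ be computed by a self-tuning estimator from $\mathcal D_j$. For all but countably many $\rho$,
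$$\lim_{j\to\infty}\limsup_{m\to\infty}\limsup_{n\to\infty}\mathbb E\big\|\hat\Pi_j-\mathbb E[\Pi_0\mid\mathcal D]\big\|^2=0.$$

**Example 4.3 (Regression and classification).** The information condition holds for $Y=\sigma\theta_0^\top X+Z$ whenever the independent noise $Z$ has finite variance and a bounded density. The direction of the signal is then estimated optimally without knowing $\sigma$ or the noise law. The condition also holds for every classification model with finitely many classes, including noiseless ones.

## 5 Conclusion and Future Work

With an explicit penalty on the radii, the Wasserstein robust objective selects its own loss and radius, and its minimizers are Bayes optimal. Three questions remain open.

1. *Computation.* When can local search minimize (2)?
2. *Rates.* Theorem 2.1 is quantitative, whereas the proof of Theorem 4.1 uses compactness and gives no rate.
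3. *Other features and priors.* Correlated features and sparse directions should call for other transport costs and penalties.

## A Proofs for Section 2

*Proof of Theorem 2.1.* We may assume that $n$ is large. Put $\beta=n^{1/5}$ and $\kappa=n^{4/5}$.

**Step 1: We discretize and smooth.** Let $\mathcal W$ be an $n^{-2}$-net of $\{W:W^\top W=G\}$ with $\log|\mathcal W|\le Cn\log n$. If $\max_i\|x_i\|\le n$, restricting the maximum to $\mathcal W$ changes it by $O(1)$. The complementary event has probability at most $e^{-cn^2}$. It is negligible because the exponent lies in $[-Bn,Bn]$.

The function $e_{f_i}$ is Lipschitz in $(v,t)$ and satisfies $\partial_te_{f_i}=-\|\nabla e_{f_i}\|^2/2$ almost everywhere [11, §3.3]. Mollify it at scale $1/n$, using forward shifts in $t$. By Jensen's inequality, we obtain smooth functions $\phi_i$ with bounded derivatives such that
$$|\phi_i-e_{f_i}|\le C/n,\qquad\|\nabla\phi_i\|\le B,\qquad\partial_t\phi_i\le-\tfrac12\|\nabla\phi_i\|^2.$$

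**Step 2: We define the interpolation and bound its endpoints.** Take independent $\omega_i\sim\mathcal N(0,G)$, and an independent $d\times k$ matrix $h$ with i.i.d. $\mathcal N(0,M)$ rows. Set $v_i(W)=\sqrt t\,W^\top x_i+\sqrt{1-t}\,\omega_i$ and
$$Z=\sum_{W\in\mathcal W}\exp\Big(\beta\sum_i\phi_i(v_i(W),t)+\beta\,h\bullet W\Big),\qquad\Phi(t,M)=\log\mathbb EZ^{1/\beta},$$
$$\mathcal V(t)=\max_{M\succ0}\Big\{\Phi(t,M)-\tfrac12M\bullet(G+I)+\tfrac\kappa2\log\det M\Big\}.$$

Let $N=(I+G)^{-1}$ and $K=N+M/d$. Young's inequality gives
$$h\bullet W\le\frac1{2d}\operatorname{tr}(hK^{-1}h^\top)+\frac d2K\bullet G.$$
Computing the Gaussian integral and using $\operatorname{tr}(NG)=k-\operatorname{tr}N$, we get
$$\log\mathbb Ee^{\max_Wh\bullet W}-\tfrac12M\bullet(G+I)\le\tfrac d2\log\det(I+G)-\tfrac d2(\operatorname{tr}K-k-\log\det K).$$
The last bracket is nonnegative and grows linearly in $\operatorname{tr}M/d$. Hence the maximum defining $\mathcal V(t)$ is attained, and
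$$\mathcal V(0)\le\sum_i\log\mathbb Ee^{f_i(\omega)}+\frac d2\log\det(I+G)+C\Big(\frac n\beta+\kappa\Big)\log n.$$
Taking $M=I$ and applying Jensen's inequality in $h$ gives
$$\mathcal V(1)\ge\log\mathbb E\exp\Big(\max_{W\in\mathcal W}\sum_ie_{f_i}(W^\top x_i,1)\Big)-C.$$
It remains to show that $\mathcal V(1)-\mathcal V(0)\le C\beta n\kappa^{-1/2}=Cn^{4/5}$.

**Step 3: We show that the optimal field concentrates.** Fix $t$ and a maximizer $M$. Let $\mathbb E'$ denote expectation after tilting the Gaussian variables by $Z^{1/\beta}$ and then drawing $W^1,W^2,W^3$ independently with the Gibbs weights in $Z$.

Add an independent field with row covariance $S\succeq0$. Jensen's inequality gives $\Phi(t,M+S)-\Phi(t,M)\ge S\bullet G/2$. Maximality of $M$ then implies $M\succeq\kappa I$.

Write $h=HA$, where $A=M^{1/2}$ and $H$ is standard Gaussian, and put $\chi=I-\kappa M^{-1}\preceq I$. For a $k\times k$ matrix $T$ with $\|T\|\le1$, let $M_T=(A+T)^\top(A+T)$. Jensen's inequality for the Gibbs average, followed by maximality, gives
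$$\log\mathbb E'e^{T\bullet H^\top W^1}\le\Phi(t,M_T)-\Phi(t,M)\le T\bullet A(G+\chi)+C.$$
Here we expanded $\kappa\log\det(I+A^{-1}T)$ and used $\kappa\|A^{-1}\|_{\rm op}^2\le1$. Thus $H^\top W^1-A(G+\chi)$ has bounded second moment. Multiplying by $A^{-1}$ yields
$$\mathbb E'\|M^{-1}h^\top W^1-G-\chi\|^2\le C/\kappa.\tag{4}$$

**Step 4: We bound the derivative.** Define
$$R_{ab}=(W^a)^\top W^b,\qquad A_{ab}=\tfrac12(R_{ab}-R_{ba}),\qquad D=\tfrac12(W^1-W^2)^\top(W^1-W^2).$$
Then $G-R_{12}=D-A_{12}$ and $D\succeq0$. Let $g_i^a=\nabla\phi_i(v_i(W^a),t)$ and $\Psi=\sum_ig_i^1(g_i^1)^\top$.

The covariance of each $v_i(W)$ with itself does not depend on $t$. Gaussian interpolation therefore gives
$$\partial_t\Phi=\mathbb E'\sum_i\partial_t\phi_i+\frac{\beta-1}2\,\mathbb E'\sum_i(g_i^1)^\top(G-R_{12})g_i^2.$$
This is bounded uniformly in $(t,M)$. So $\mathcal V$ is Lipschitz, and almost everywhere $\mathcal V'=\partial_t\Phi$ at a maximizer. Cauchy–Schwarz for the form $D$, together with the symmetry between $W^1$ and $W^2$, gives
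$$\partial_t\Phi\le\tfrac12\mathbb E'\big[\Psi\bullet((\beta-1)D-I)\big]+C\beta n\,\mathbb E'\|A_{12}\|.\tag{5}$$

Integration by parts in $h$, with one and two replicas respectively, yields
$$\mathbb E'[\Psi\bullet M^{-1}h^\top W^1]=\mathbb E'[\Psi\bullet(G+(\beta-1)D)],$$
$$\mathbb E'[A_{21}\bullet M^{-1}h^\top W^1]=\beta\,\mathbb E'\|A_{21}\|^2-(2\beta-1)\,\mathbb E'[A_{21}\bullet A_{31}].$$
The first identity, (4) and $\chi\preceq I$ bound the first term of (5) by $Cn\kappa^{-1/2}$.

Expanding $\mathbb E'\|A_{12}+A_{23}+A_{31}\|^2\ge0$ shows that $\mathbb E'[A_{21}\bullet A_{31}]\le\frac12\mathbb E'\|A_{21}\|^2$. The right side of the second identity is thus at least $\frac12\mathbb E'\|A_{21}\|^2$. Since $G+\chi$ is symmetric, (4) bounds the left side by $C\kappa^{-1/2}(\mathbb E'\|A_{21}\|^2)^{1/2}$. Hence $\mathbb E'\|A_{21}\|\le C\kappa^{-1/2}$, and $\mathcal V'\le C\beta n\kappa^{-1/2}$. ∎

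## B Proofs for Section 3

*Proof of Fact 3.1.* The supremum in (1) is a finite, concave and nondecreasing function of the $k$ transport budgets. At positive budgets it has a supergradient $\lambda/2\ge0$, and the Lagrangian bound is tight at this multiplier. The Lagrangian is maximized separately at each sample. ∎

*Proof of Lemma 3.2.* Put $\tilde\varepsilon=1/(1+\lambda)$. Since $-\log$ is 1-strongly convex on $(0,1]$,
$$\lambda\varepsilon+\varepsilon-1-\log\varepsilon=\log(1+\lambda)+\frac\varepsilon{\tilde\varepsilon}-1-\log\frac\varepsilon{\tilde\varepsilon}\ge\log(1+\lambda)+\frac{(\varepsilon-\tilde\varepsilon)^2}2.$$
Insert this into Fact 3.1. As $\hat{\mathsf C}\le1+\log|\mathcal Y|$, we get $\prod_a(1+\hat\lambda_a)\le C$. This bounds $\sum_a\hat\lambda_a$ and gives membership in $\mathcal K_B$.

Now replace each $\hat\lambda_a$ by $\hat\lambda_a+m^{-2}$. The inner suprema decrease, $\sum_a\log(1+\hat\lambda_a)$ increases by at most $1/m$, and each $\tilde\varepsilon_a$ changes by at most $m^{-2}$. This proves (3). ∎

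*Proof of Proposition 3.3.* We first reduce to finitely many losses and Gram matrices. If $\|\mathbf X\|_{\rm op}\le C\sqrt n$, the fraction of samples with $\|W^\top x_i\|>r$ is $O(r^{-2})$, uniformly on $\mathcal K_B$. The same holds for a fresh sample. The supremum defining $L^+$ involves only $\|u\|\le2B$. By the Arzelà–Ascoli theorem on a large ball, we may therefore restrict $L$ to a fixed finite family, at an arbitrarily small cost. The empirical and population losses are Lipschitz in $W$, so the polar decomposition also lets us restrict $G=W^\top W$ to a finite set.

(i) For each remaining pair $(G,L)$, apply Theorem 2.1 with $f_i=-L(y_i,\cdot)$ and sum over $\mathbf y$. For standard Gaussian $\mathbf X$, this gives
$$\sum_{\mathbf y}\mathbb E\exp\Big(-n\min_{W^\top W=G}F(W,L)\Big)\le e^{o(n)}\prod_i\sum_y\mathbb Ee^{-L(y,\omega)}=e^{o(n)}.$$
The same bound holds for the minimum $F_{\min}$ over the finite family. Under the law with density $z$, it follows that $\mathbb E[e^{-nF_{\min}}/z]\le e^{o(n)}$. Jensen's inequality proves the claim.

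(ii) Write $W=\Theta_0M+W_\perp$ with $\Theta_0^\top W_\perp=0$, and discretize $M$ and $G=W_\perp^\top W_\perp$ instead. Condition on $\Theta_0$, the responses, and $s_i=\Theta_0^\top x_i$. The remaining coordinates of the features are standard Gaussian.

For fixed $c>0$, apply Theorem 2.1 with Gram matrix $cG$ and $f_i(v)=-cL(y_i,M^\top s_i+v/\sqrt c)$. Use $\log\det(I+cG)\le c\operatorname{tr}G$, Hoeffding's lemma and Markov's inequality. Then w.p.a. 1, uniformly in $W_\perp$,
$$\frac1n\sum_iL^+(y_i,W^\top x_i)\ge\frac1n\sum_i\mathbb E_{\omega\sim\mathcal N(0,G)}L(y_i,M^\top s_i+\omega)-\frac d{2n}\operatorname{tr}G-cB^2.$$
The average on the right converges to the population loss by the law of large numbers. Take $c$ small. ∎

## C Proofs for Section 4

### C.1 The posterior distribution

In this subsection $k=k_0$ and $g\sim\mathcal N(0,I_k)$. A *weight* is a measurable function $w(y,s)\in[0,2]$, with $y$ in a finite set, such that $\sum_y\mathbb Ew(y,g)=1$. It generates samples with density $w(y,\Theta_0^\top x)$ with respect to Gaussian times counting measure. The link $P$ is a weight.

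For the analysis only, we reveal weak side information, as in the pinning method [17, 10]. Let $\sigma$ be uniform on $[\sqrt d,2\sqrt d]$, let $N$ be a standard Gaussian matrix, and put $\Xi=(\sigma,\sigma\Theta_0+\sqrt\sigma N)$. Then $\mathrm I(\Theta_0;\Xi)\le k\sqrt d$.

Write $\langle\cdot\rangle$ for the posterior average given $(\mathcal D,\Xi)$, with independent draws $\Theta,\Theta^1,\Theta^2$. Set
$$\bar\Theta=\langle\Theta\rangle,\qquad\bar\Pi=\langle\Theta\Theta^\top\rangle,\qquad Q=\bar\Theta^\top\bar\Theta,\qquad V=I-Q.$$
Let $Z_w$ be the density of $\mathcal D$ given $\Xi$, and define
$$\mathcal E_w(n,d)=-\mathbb E\log Z_w=\mathrm I(\Theta_0;\mathcal D\mid\Xi)-n\sum_y\mathbb E[(w\log w)(y,g)].\tag{6}$$
Conditioning reduces entropy, so Proposition 3.3(i) also holds with $\mathcal E_w$ in place of $-\mathbb E\log z$.

For any $0\preceq Q\preceq I$, let $\omega\sim\mathcal N(0,Q)$ and
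$$\varphi_Q(\omega)=\mathbb E_g\varphi(\omega+V^{1/2}g),\qquad H_w(Q)=-\sum_y\mathbb E[(w_Q\log w_Q)(y,\omega)],\qquad H=H_P.$$
Draw $y\sim P_Q(\cdot\mid\omega)$, and put $\psi=\nabla\log P_Q(y\mid\omega)$ and $J(Q)=\mathbb E\psi\psi^\top$. Both $H_w$ and $J$ are bounded and continuous. Finally, define
$$\Gamma_\alpha(Q)=\alpha H(Q)+\operatorname{pen}(Q),\qquad\mathcal F_\alpha=\{Q:\alpha VJ(Q)=Q\}.$$
The set $\mathcal F_\alpha$ is compact. On it, $V\succeq cI$, locally uniformly in $\alpha$.

**Lemma C.1 (Adding a sample).** Fix a weight $w$ and let $n\asymp d$.

(i) The matrices $(\Theta^1)^\top\Theta^2-Q$ and $\bar\Pi-\bar\Theta\bar\Theta^\top$ tend to zero in $L^2$. So does $A^\top(\Theta-\bar\Theta)$, for any $A=A(\mathcal D,\Xi)$ with $\|A\|\le C$.

(ii) If $\mathbb E\varphi(g)^2<\infty$ and $x$ is a fresh Gaussian vector, then $\langle\varphi(\Theta^\top x)\rangle-\varphi_Q(\bar\Theta^\top x)\to0$ in $L^2$.

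(iii) The increment $\mathcal E_w(n+1,d)-\mathcal E_w(n,d)$ is nonincreasing in $n$ and equals $\mathbb EH_w(Q)+o(1)$.

(iv) If $w=P$ and $Q$ converges in law to $Q_\infty$, then
$$\big(Q,\ y_n,\ \bar\Theta^\top x_n,\ \langle\nabla\log P(y_n\mid\Theta^\top x_n)\rangle\big)$$
converges in law to $(Q_\infty,y,\omega+V\psi,\psi)$, constructed from $Q_\infty$.

*Proof.* (i) Let $\Sigma$ be the posterior covariance of $\Theta$. For Gaussian observations of strength $\sigma$, one has $\partial_\sigma\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|^2$ (see [10]). Averaging over $\sigma$ gives $\mathbb E\|\Sigma\|^2\le k/\sqrt d$. All three claims follow by expanding around $\bar\Theta$.

(ii) First let $\varphi$ be bounded and Lipschitz, and expand the square using two posterior draws. The triple $((\Theta^1)^\top x,(\Theta^2)^\top x,\bar\Theta^\top x)$ is conditionally Gaussian. By (i), its covariance approaches that of $(\omega+V^{1/2}g^1,\omega+V^{1/2}g^2,\omega)$, for which the expansion vanishes. Both maps applied to $\varphi$ are $L^2$ contractions, so the general case follows by approximation.

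(iii) The increment equals $-\sum_y\mathbb E[\langle w\rangle\log\langle w\rangle]$, with $w$ evaluated at $(y,\Theta^\top x)$. Apply Jensen's inequality and (ii).

(iv) Let $\langle\cdot\rangle_\circ$ omit the last sample. That sample has conditional density $\langle P\rangle_\circ$, and $\langle\varphi\rangle=\langle\varphi P\rangle_\circ/\langle P\rangle_\circ$. The denominator is below $\eta$ with probability at most $|\mathcal Y|\eta$. Apply (ii) to $P$, $sP$ and $\nabla P$, noting that $(sP)_Q=\omega P_Q+V\nabla P_Q$. Finally, $\mathbb E\|\bar\Theta-\bar\Theta_\circ\|\le C\,\mathbb E\|\Sigma_\circ\|^{1/2}\to0$. ∎

The contracted design $\mathbf X_t=\mathbf X(I-(1-e^{-t})\Pi_0)$, with unchanged responses, is a sample from
$$P^t(y,s)=e^{kt}P(y\mid e^ts)\exp\big(-(e^{2t}-1)\|s\|^2/2\big).$$
This is a weight for small $t\ge0$. Denote its matrix $Q$ by $Q_t$.

**Lemma C.2 (Integration by parts).** Let $n/d\to\alpha$.

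(i) For $w=P$, every limit in law $Q_\infty$ of $Q$ belongs to $\mathcal F_\alpha$ almost surely.

(ii) For each small $t\ge0$,
$$\partial_t\mathcal E_{P^t}=\big(d-n(1-e^{-2t})\big)\mathbb E\|Q_t\|^2+o(n),$$
and $|\partial_t\mathcal E_{P^t}|\le Cn$ uniformly in small $t$.

*Proof.* Let $U$ have rows $\nabla\log P^t(y_i,\Theta^\top x_i)$, where the $x_i$ are now the rows of $\mathbf X_t$. On the manifold of orthonormal frames, the vector field $(I-\Theta\Theta^\top)A$ has divergence $-(d-k)\,\Theta\bullet A$. Integrating it against the posterior gives
$$\big\langle(I-\Theta\Theta^\top)(\mathbf X_t^\top U+\sigma\Theta_0+\sqrt\sigma N)\big\rangle=(d-k)\bar\Theta.$$
The side information contributes $o(n)$.

Jointly with the data, a posterior draw has the same law as $\Theta_0$. The law of large numbers and Gaussian integration by parts therefore give
$$n^{-1}\Theta^\top\mathbf X_t^\top U\to\sum_y\mathbb E[g\,\nabla P^t(y,g)^\top]=(e^{-2t}-1)I.$$
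Hence, in $L^2$,
$$\langle\mathbf X_t^\top U\rangle=\big(d-n(1-e^{-2t})\big)\bar\Theta+o(n).\tag{7}$$

For (i), take $t=0$ and multiply (7) by $b(Q)\bar\Theta^\top/d$, with $b$ continuous. The variables in Lemma C.1(iv) have bounded moments of every order. That lemma and exchangeability give
$$\alpha\,\mathbb E[b(Q_\infty)(\omega+V\psi)\psi^\top]=\mathbb E[b(Q_\infty)Q_\infty].$$
Since $\mathbb E[\psi\mid\omega,Q_\infty]=0$ and $b$ is arbitrary, (i) follows.

For (ii), the score $\partial_t\log Z_{P^t}$ has mean zero. Also $\partial_t\mathbf X_t=-\mathbf X_t\Pi_0$ and $\nabla_{\mathbf X}\log Z_{P^t}=\langle U\Theta^\top\rangle$. Thus
$$\partial_t\mathcal E_{P^t}=\mathbb E\big[\langle U\Theta^\top\rangle\bullet\mathbf X_t\Pi_0\big]=\mathbb E\big\langle\mathbf X_t^\top U\bullet\bar\Pi\Theta\big\rangle.$$
In $L^2$, we have $\|\mathbf X_t^\top U\|=O(n)$ and $\bar\Pi\Theta=\bar\Theta Q_t+o(1)$. Apply (7). ∎

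**Lemma C.3 (Removing dimensions).** For any link, regular or not, let $\mathcal I(n,d)=\mathrm I(\Theta_0;\mathcal D)$ be finite. It is nondecreasing in $d$. For large $d$ and $r\le d/2$,
$$\mathcal I(n,d)-\mathcal I(n,d-r)\ge r\,\mathbb E\operatorname{pen}(\bar\Pi)-C\sqrt d\ge r\,\mathbb E\operatorname{pen}(Q)-C\sqrt d.$$

*Proof.* Given $\Theta_0$, draw a matrix $E$ with $r$ independent $\mathcal N(0,I-\Pi_0)$ columns. Given $E$, the frame $\Theta_0$ is uniform in the orthogonal complement of these columns. By the chain rule, the difference in the statement equals $\mathrm I(E;\mathcal D)\ge0$, which is at least $\mathrm I(E;\mathcal D,\Xi)-k\sqrt d$.

Given $(\mathcal D,\Xi)$, each column has second moment $I-\bar\Pi$. The conditional law of $E$ therefore has divergence at least $r\operatorname{pen}(\bar\Pi)$ from the standard Gaussian law. The unconditional law is rotation invariant, and $E^\top E$ is Wishart with $d-k$ degrees of freedom. By the Bartlett decomposition, its divergence from the standard Gaussian law is
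$$\sum_{j=0}^{r-1}\mathrm{KL}(\chi^2_{d-k-j}\,\|\,\chi^2_{d-j})=O(r/d).$$
Subtracting the two divergences proves the first inequality. The second follows from $\bar\Pi\succeq\bar\Theta\bar\Theta^\top$. ∎

### C.2 The minimum of the criterion

**Lemma C.4 (A candidate from the posterior).** Suppose that $n/d\to\alpha$, $\mathcal E_P/d\to u$, and $Q\to Q_\infty$ in law. For all large $m$ and every continuous $b$ with values in $[0,1]$,
$$\limsup\mathbb E[b(Q)\mathsf C^\star]\le\mathbb E\Big[b(Q_\infty)\Big(\frac{\Gamma_\alpha(Q_\infty)}\alpha+m^{-1/4}\|Q_\infty\|^2\Big)\Big]+2m^{-1/2}.\tag{8}$$
Moreover, $\Gamma_\alpha(Q_\infty)\ge u$ almost surely.

*Proof.* By Lemma C.2(i) and boundedness of $\mathsf C^\star$, we may restrict to an event $V\succeq cI$. Write $\bar\Theta=\Theta\operatorname{diag}(\sqrt q)O^\top$, with $\Theta$ orthonormal and $O$ orthogonal. Define
$$\tilde P=(1-m^{-1/2})P_Q+\frac{m^{-1/2}}{|\mathcal Y|},\qquad p(y\mid v)=\tilde P(y\mid O\operatorname{diag}(\sqrt q)v),\qquad\varepsilon_a=1-q_a.$$
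Since $\|\nabla\log\tilde P\|\le C\sqrt m$, this triple lies in $\mathcal M_m$ for large $m$. Fact 3.1 with $\lambda_a=q_a/(1-q_a)$ gives
$$\mathsf C^\star\le\frac1n\sum_i\ell_Q(y_i,\bar\Theta^\top x_i)+\frac d{2n}\operatorname{tr}Q+\frac dn\operatorname{pen}(Q)+m^{-1/4}\|Q\|^2,$$
where
$$\ell_Q(y,s)=\sup_z\Big\{-\log\tilde P(y\mid z)-\tfrac12(z-s)^\top V^{-1}(z-s)\Big\}$$
is bounded and continuous in $(Q,s)$.

The function $\log P_Q(y\mid z)+\frac12z^\top V^{-1}z$ is a logarithmic Laplace transform, so it is convex in $z$. If $\tilde P$ is replaced by $P_Q$ and $s=\omega+V\psi$, the supremum is therefore attained at the stationary point $z=\omega$. Hence
$$\ell_Q(y,\omega+V\psi)\le-\log P_Q(y\mid\omega)-\tfrac12\psi^\top V\psi+2m^{-1/2}.$$
Given $Q\in\mathcal F_\alpha$, the right side has mean $H(Q)-\operatorname{tr}Q/(2\alpha)+2m^{-1/2}$. Exchangeability and Lemma C.1(iv) prove (8).

Lemma 3.2 and Proposition 3.3(i) give $\mathbb E\mathsf C^\star\ge u/\alpha-C/m-o(1)$. By Fact 3.1, changing one sample changes $\mathsf C^\star$ by at most $m/n$. Its law does not depend on $\Theta_0$, so it concentrates around its mean. Letting $m\to\infty$ in (8) yields $\mathbb E[b(Q_\infty)(\Gamma_\alpha(Q_\infty)-u)]\ge0$ for every $b$. This proves the last claim. ∎

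The next proof compares increments in the two problem sizes, as in the cavity scheme of [2].

**Lemma C.5 (Limiting entropy).** If $n/d\to\alpha$, then $\mathcal E_P(n,d)/d$ converges to a concave function $\mathsf h(\alpha)$. Where $\mathsf h$ is differentiable, $\mathcal R_n^\star\to\mathsf h'(\alpha)$, and every limit in law $Q_\infty$ satisfies
$$\Gamma_\alpha(Q_\infty)=\mathsf h(\alpha)\ \text{ a.s.},\qquad\mathbb E\operatorname{pen}(Q_\infty)=\mathsf h(\alpha)-\alpha\mathsf h'(\alpha).\tag{9}$$

*Proof.* Let $\mathcal E(n,d)=\mathcal I(n,d)+nH(I)$ be the entropy of $\mathbf y$ given $\mathbf X$. It differs from $\mathcal E_P$ by $O(\sqrt d)$ and is nondecreasing in both arguments. It is concave in $n$, with increments $\mathcal R_n^\star\in[0,\log|\mathcal Y|]$. Put $u_d(\alpha)=\mathcal E(\lfloor\alpha d\rfloor,d)/d$.

The heat equation gives $\nabla H=-J/2$, while $\nabla\operatorname{pen}=V^{-1}Q/2$. Points of $\mathcal F_\alpha$ thus yield critical points of the smooth function $M\mapsto\Gamma_\alpha(MM^\top)$ on $\{\|M\|_{\rm op}<1\}$. By Sard's theorem, the compact set $\Gamma_\alpha(\mathcal F_\alpha)$ has measure zero.

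Suppose that $u_d(\alpha_0)$ does not converge. Choose an interval $[v-\zeta,v+\zeta]$ that lies strictly between its lower and upper limits and avoids $\Gamma_{\alpha_0}(\mathcal F_{\alpha_0})$. By compactness, it also avoids $\Gamma_\alpha(\mathcal F_\alpha)$ for all $\alpha$ near $\alpha_0$.

Take $\eta>0$ small, and then $\delta/\eta$ small. Let $\bar u_d$ be the average of $u_d$ over $[\alpha_0,\alpha_0+\eta]$, and put $r=\lfloor\delta d\rfloor$ and $d'=d-r$. We claim that, for large $d$,
$$\bar u_{d'}\ge v\quad\Longrightarrow\quad\bar u_d\ge v.\tag{10}$$

Let $Q^{(\alpha)}$ correspond to $\lfloor\alpha d'\rfloor$ samples in dimension $d$. First increase the dimension from $d'$ to $d$, using Lemma C.3. Then increase the sample size to $\lfloor\alpha d\rfloor$, using Lemma C.1(iii). The sample increments are bounded and monotone, so their drop over this range, averaged over $\alpha$, is at most $C\delta/\eta$. Consequently,
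$$d\bar u_d-d'\bar u_{d'}\ge r\Big(\frac1\eta\int_{\alpha_0}^{\alpha_0+\eta}\mathbb E\Gamma_\alpha(Q^{(\alpha)})\,d\alpha-\frac{C\delta}\eta\Big)-o(d).\tag{11}$$

Along any sequence with $\bar u_{d'}\ge v$, monotonicity gives $\bar u_d\ge(1-\delta)v$. Put $\alpha'=(1-\delta)\alpha$. By Lemma C.4, every limit of $Q^{(\alpha)}$ satisfies
$$\Gamma_{\alpha'}(Q_\infty)\ge v-C(\eta+\delta)>v-\zeta.$$
Since $Q_\infty\in\mathcal F_{\alpha'}$, this forces $\Gamma_\alpha(Q_\infty)\ge\Gamma_{\alpha'}(Q_\infty)>v+\zeta$. Fatou's lemma and (11) now prove (10).

There are arbitrarily large $d$ with $\bar u_d\ge v$, and the map $d\mapsto d'$ is onto. Iterating (10), and using monotonicity between successive dimensions, gives $\liminf\bar u_d\ge(1-\delta)v$. Hence $\liminf u_d(\alpha_0)>v-\zeta$, a contradiction. Thus $\mathsf h$ exists, and it is concave.

At a point of differentiability, concavity implies that both $\mathcal R_n^\star$ and $\mathbb EH(Q)$ tend to $\mathsf h'(\alpha)$. Lemma C.3 gives
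$$\mathbb E\operatorname{pen}(Q_\infty)\le\lim_{\delta\downarrow0}\frac{\mathsf h(\alpha)-(1-\delta)\mathsf h(\alpha/(1-\delta))}\delta=\mathsf h(\alpha)-\alpha\mathsf h'(\alpha).$$
Therefore $\mathbb E\Gamma_\alpha(Q_\infty)\le\mathsf h(\alpha)$. Together with Lemma C.4, this proves (9). ∎

**Lemma C.6 (Entropy after contraction).** If $n/d\to\alpha$ and $\mathsf h$ is differentiable at $\alpha$, then
$$\mathcal E_{P^\tau}-\mathcal E_P\ge\tau d\big(\mathbb E\|Q\|^2-\xi(\tau)\big)-o(n),$$
for some function $\xi$ with $\xi(\tau)\to0$ as $\tau\downarrow0$.

*Proof.* By Lemma C.2(ii) and Fatou's lemma, it suffices to show that
$$\limsup_{t\downarrow0}\limsup_{n\to\infty}\big(\mathbb E\|Q\|^2-\mathbb E\|Q_t\|^2\big)\le0.\tag{12}$$

**Step 1: We construct a common refinement.** Let $r=\sum_y\mathbb E(P-P^t)_+(y,g)$, which tends to zero with $t$. On $\mathcal Y\times\{0,1,2\}$, define the weight
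$$w^+=\frac1{1+r}\big(P\wedge P^t,\ (P-P^t)_+,\ (P^t-P)_+\big).$$
Discarding samples with mark 2 and forgetting the other marks gives samples from $P$. Discarding mark 1 instead gives samples from $P^t$.

The marks are independent of $\Theta_0$ and have entropy $O(r\log(1/r))$ per sample. A discarded sample carries information at most $\log(2|\mathcal Y|/r)$, and a sample from $P$ or $P^t$ carries at most $\log(2|\mathcal Y|)$. These bounds follow by comparison with Gaussian features and a uniform response. The chain rule and (6) show that $\mathcal E_P/n$, $\mathcal E_{P^t}/n$ and $\mathcal E_{w^+}/n$ differ by an amount that tends to zero with $t$, uniformly in $n$ and $d$. Also $H_{P^t}$ and $H_{w^+}$ converge uniformly to $H$.

**Step 2: We compare predictions.** W.p.a. 1, a set of $\lceil(1+2r)n\rceil$ samples from $w^+$ contains $n$ samples from each of $P$ and $P^t$. Couple the three experiments in this way, with the same $\Xi$. Their entropies are concave in the sample size and, after division by $d$, close to $\mathsf h$. By differentiability and Lemma C.1(iii), the three corresponding values of $\mathbb EH(Q)$ tend to $\mathsf h'(\alpha)$ as $n\to\infty$ and then $t\downarrow0$.

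Consider the predictive distributions $\langle P(\cdot\mid\Theta^\top x)\rangle$ in the three experiments. Up to the negligible coupling failure, the two coarse ones are conditional expectations of the refined one. The expected divergence between a refined and a coarse prediction is the difference of their expected entropies. By Pinsker's inequality and Lemma C.1(ii),
$$\mathbb E\sum_y\big|P_Q(y\mid\bar\Theta^\top x)-P_{Q_t}(y\mid\bar\Theta_t^\top x)\big|\to0$$
in the same iterated limit.

**Step 3: We compare overlaps.** Take any subsequential limit in law of the Gram matrix of $(\Theta_0,\bar\Theta,\bar\Theta_t)$ in this iterated limit. Given its value, let $(S,\omega,\omega')$ be Gaussian with that covariance. Let $Q$ and $Q'$ be the covariances of $\omega$ and $\omega'$. Lemmas C.1(i) and C.2(i) and Step 2 give
$$\mathbb E[S\mid\omega]=\omega,\qquad\mathbb E[S\mid\omega']=\omega',\qquad Q\in\mathcal F_\alpha,\qquad P_Q(\cdot\mid\omega)=P_{Q'}(\cdot\mid\omega')\ \text{ a.s.}$$

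Let $v$ lie in the range of $\operatorname{Cov}(\omega\mid\omega')$, which is contained in the range of $Q$. The last equality implies $v^\top\psi=0$ almost surely. Hence
$$v^\top V^{-1}Qv=\alpha\,v^\top J(Q)v=0,$$
so $v=0$. Thus $\omega$ is a function of $\omega'$, and $\omega=\mathbb E[\omega'\mid\omega]$. It follows that $Q\preceq Q'$, which proves (12). ∎

### C.3 Proofs of the main results

*Proof of Theorem 4.1.* Put $\alpha=1/\rho$, and exclude the countably many points where $\mathsf h$ is not differentiable. Below, $C$ does not depend on $m$, and $o(1)$ refers to $n\to\infty$ with $m$ fixed.

**Step 1: We bound the size of the estimator.** Apply (8) with $b=1$, and (9), along subsequences. This gives
$$\mathbb E\hat{\mathsf C}\le\mathcal E_P/n+m^{-1/4}\mathbb E\|Q\|^2+2m^{-1/2}+o(1).\tag{13}$$
Proposition 3.3(i) gives $\mathbb EF(\hat W,\hat L)\ge\mathcal E_P/n-o(1)$. Combining these bounds with (3), we obtain
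$$\mathbb E\|\hat\Pi\|^2\le\mathbb E\|Q\|^2+Cm^{-1/4}+o(1),\tag{14}$$
$$\mathbb EF(\hat W,\hat L)\le\mathcal E_P/n+Cm^{-1/4}+o(1),\qquad\mathbb E\|\hat\Pi-\tilde\Pi\|^2\le Cm^{-1/4}+o(1).\tag{15}$$

**Step 2: We bound its overlap with the true subspace.** For small $\tau>0$, put $W_\tau=(I+(e^\tau-1)\Pi_0)\hat W$. Then $\mathbf X_\tau W_\tau=\mathbf X\hat W$. Concavity of $\log\det$ gives
$$\log\det(I+W_\tau^\top W_\tau)\le\log\det(I+\hat W^\top\hat W)+(e^{2\tau}-1)\,\tilde\Pi\bullet\Pi_0.$$
Apply Proposition 3.3(i) to $(\mathbf X_\tau,\mathbf y)$. It concerns an infimum over all pairs, so the dependence of $W_\tau$ on $\Theta_0$ is allowed. We get
$$\mathcal E_{P^\tau}\le n\,\mathbb EF(\hat W,\hat L)+\frac d2(e^{2\tau}-1)\,\mathbb E[\tilde\Pi\bullet\Pi_0]+o(n).$$
Lemma C.6 and (15) now imply
$$\mathbb E[\hat\Pi\bullet\Pi_0]\ge\mathbb E\|Q\|^2-\xi(\tau)-C\tau-Cm^{-1/4}/\tau-Cm^{-1/8}-o(1).$$
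The left side equals $\mathbb E[\hat\Pi\bullet\bar\Pi]$, and $\mathbb E\|\bar\Pi\|^2=\mathbb E\|Q\|^2+o(1)$. Expand $\|\hat\Pi-\bar\Pi\|^2$ and use (14). Letting $n\to\infty$, then $m\to\infty$, then $\tau\downarrow0$, we find
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E\|\hat\Pi-\bar\Pi\|^2=0.\tag{16}$$
Conditioning on $\mathcal D$ proves (ii).

By Lemma C.1(i), $\hat\Theta^\top(\Pi_0-\bar\Pi)\hat\Theta\to0$ in $L^2$ for each $m$. Since $\hat\theta_a^\top\hat\Pi\hat\theta_a=1-\hat\varepsilon_a$, equation (16) also proves (iii).

**Step 3: We bound the test loss.** Proposition 3.3(ii) and Fact 3.1 give
$$\hat{\mathcal R}-\hat R\le\frac d{2n}\sum_a\hat\lambda_a\big(\|(I-\Pi_0)\hat\theta_a\|^2-\hat\varepsilon_a\big)+\frac Cm+o_P(1).$$
All terms are bounded for fixed $m$, and $\sum_a\hat\lambda_a\le C$. By (iii), $\mathbb E(\hat{\mathcal R}-\hat R)_+$ tends to zero in the iterated limit.

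By definition, $\hat R\le\hat{\mathsf C}-(d/n)\operatorname{pen}(\hat\Pi)$. The gradient of $\operatorname{pen}$ at $\bar\Theta\bar\Theta^\top$ is bounded w.p.a. 1. Convexity, (16) and (9) therefore show that the iterated lower limit of $\mathbb E\operatorname{pen}(\hat\Pi)$ is at least $\mathsf h(\alpha)-\alpha\mathsf h'(\alpha)$. With (13), this yields
$$\limsup_{m\to\infty}\limsup_{n\to\infty}\mathbb E\hat R\le\mathsf h'(\alpha)=\lim_{n\to\infty}\mathcal R_n^\star.$$
Since $\mathbb E\hat{\mathcal R}\ge\mathcal R_n^\star$, both (i) and (iv) follow. ∎

*Proof of Corollary 4.2.* The data $\mathcal D_j$ follow a multi-index model with the same $\Theta_0$. Its link $P_j$ is a Gaussian smoothing of a function with values in $[0,1]$. For each response of positive probability,
$$P_j\ge ce^{-C\|s\|^2},\qquad\|\nabla\log P_j\|\le C\sqrt{1+\log(1/P_j)}.$$
The second bound holds because a Gaussian vector conditioned on an event of probability $P_j$ has mean $O(\sqrt{\log(1/P_j)})$. So $P_j$ is regular.

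Let $\Delta_j$ be the decrease in the mutual information between one response and its index caused by preprocessing. Data processing and lower semicontinuity give $0\le\Delta_j\to0$. Compare the conditional law of $\mathcal D$ given $(\mathcal D_j,\Theta_0)$ with its counterpart when responses and features are independent. The chain rule for divergence gives
$$0\le\mathrm I(\Theta_0;\mathcal D)-\mathrm I(\Theta_0;\mathcal D_j)\le n\Delta_j.$$

By Lemma C.5, $\mathrm I(\Theta_0;\mathcal D_j)/d$ has a concave limit $\iota_j(\alpha)$. Hence $\mathrm I(\Theta_0;\mathcal D)/d$ converges to $\iota=\lim_j\iota_j$. Outside a countable set of ratios, all these functions are differentiable and $\iota_j'\to\iota'$.

Let $\bar\Pi_j=\mathbb E[\Pi_0\mid\mathcal D_j,\Xi]$. Lemma C.3 and (9) give, respectively,
$$\limsup_n\mathbb E\operatorname{pen}(\bar\Pi)\le\iota-\alpha\iota',\qquad\liminf_n\mathbb E\operatorname{pen}(\bar\Pi_j)\ge\iota_j-\alpha\iota_j'.$$
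Since $\bar\Pi_j=\mathbb E[\bar\Pi\mid\mathcal D_j,\Xi]$, strong convexity implies
$$\mathbb E\|\bar\Pi-\bar\Pi_j\|^2\le4\,\mathbb E\big[\operatorname{pen}(\bar\Pi)-\operatorname{pen}(\bar\Pi_j)\big].$$
The right side tends to zero as $n\to\infty$ and then $j\to\infty$. Combine this with (16) for $\mathcal D_j$ to get $\mathbb E\|\hat\Pi_j-\bar\Pi\|^2\to0$ in the stated order of limits. Conditioning on $(\mathcal D,\mathcal D_j)$ completes the proof. ∎
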